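# Hermitian Eigen-decomposition via Stochastic Riemannian Updates: Rapid Mixing at Every Temperature

Claude

*Autonomous unpublished manuscript*

## Abstract

The ordered eigenvectors of a Hermitian matrix $A$ maximize the non-convex function $\mathrm{tr}(BU^*AU)$ over the unitary group, where $B$ is a diagonal matrix of weights. Under isotropic noise, Riemannian gradient ascent on this function approaches the Harish-Chandra–Itzykson–Zuber (HCIZ) distribution. We prove that this distribution satisfies a Poincaré inequality with constant $49n^2(1+\ln n)^2$ for every $n\times n$ Hermitian $A$, all weights and every temperature. Thus neither saddle points nor clustered eigenvalues create a bottleneck. We deduce that a stochastic coordinate method, which rotates two random columns at cost $O(n)$ per step, converges in total variation from every initial point. The number of steps is polynomial in $n$, $\ln(1/\varepsilon)$ and the normalized inverse temperature, and involves no eigen-gap. The results concern unitary iterates. Real symmetric inputs are allowed, but iterates confined to the real orthogonal group are not covered.

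## 1. Introduction

Eigen-decomposition can be posed as maximizing a trace over matrices with orthonormal columns, and can then be attacked by cheap random updates that stay on this manifold. Shalit & Chechik (2014) rotate random pairs of columns. Xu et al. (2016) sample both data blocks and columns, and analyze the resulting doubly stochastic eigensolver under a positive eigen-gap and an accurate starting point. They leave the removal of both assumptions open.

For Oja-type methods with sufficiently small steps, gap-free guarantees from a random start are now available (Allen-Zhu & Li, 2017; Gu et al., 2026). Behind the two assumptions lies a broader question about the landscape: can any combination of spectrum, column weights and noise level trap a local stochastic method?

With distinct eigenvalues and weights, the objective has $n!$ critical tori, and its curvature at them can be arbitrarily small. Very strong noise hides this structure, and very weak noise can be studied one critical point at a time. In between, the equilibrium is a balance of objective value and volume in dimension $n^2$. The absence of spurious local maxima does not rule out a bottleneck there.

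We answer the question for unitary iterates.

1. Noisy Riemannian gradient ascent has relaxation time $O(n^2\ln^2 n)$, uniformly in the matrix, the weights and the temperature (Theorem 4.1).
2. A two-column stochastic method converges to the same equilibrium from every starting point. The number of steps is polynomial in $n$, the normalized inverse temperature $K$, and $\ln(1/\varepsilon)$ (Theorem 4.6).
3. For the two-column method, a polynomial dependence on $K$ is unavoidable (Proposition 5.1).

The starting point is a known change of variables. The eigenvalues of nested principal submatrices are log-concave under the HCIZ distribution, a fact that Leake et al. (2021) used to build a sampler. This does not directly control motion on the group, because eigenvectors are arbitrarily ill-conditioned functions of those eigenvalues. Our main estimate shows that they are uniformly well-conditioned when displacements are measured relative to the interlacing gaps. Log-concave measures satisfy an isoperimetric inequality in precisely this relative metric.

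Section 2 fixes notation and Section 3 describes the algorithm. Section 4 gives the analysis and Section 5 its limits. Sections 6 and 7 contain related work and conclusions. All proofs are in the supplementary material.

## 2. Preliminaries

### 2.1. Matrix Eigen-decomposition

Let $n\ge2$ and $N=n(n-1)/2$. Let $A$ be Hermitian with eigenvalues $a_1\ge\dots\ge a_n$, and let $B=\mathrm{diag}(b_1,\dots,b_n)$ with $b_1\ge\dots\ge b_n$. We consider the problem of Brockett (1991),

$$\max_{U\in \mathrm U(n)} f(U),\qquad f(U)=\mathrm{tr}(BU^*AU)=\sum_k b_k\,u_k^*Au_k . \tag{1}$$

Its value is $f_{\max}=\sum_k a_kb_k$. The weights $(1,\dots,1,0,\dots,0)$ give the leading-eigenspace problem, and distinct weights ask for all eigenvectors in order.

At inverse temperature $\beta\ge0$, the HCIZ distribution is

$$d\mu(U)\propto e^{\beta f(U)}\,dU, \tag{2}$$

where $dU$ is Haar probability measure. The normalized inverse temperature is

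$$K=\beta(a_1-a_n)(b_1-b_n).$$

Shifting $A$ or $B$ by a multiple of $I$ changes $f$ by a constant. Hence $\beta f$ varies by at most $nK$, and $dU\le e^{nK}d\mu$.

### 2.2. Riemannian Gradient

We use the bi-invariant metric $\langle X,Y\rangle=\mathrm{Re}\,\mathrm{tr}(X^*Y)$ on skew-Hermitian matrices, and write $\|\cdot\|$ for the Frobenius norm. The gradient of a smooth real function $\varphi$ is the skew-Hermitian matrix defined by

$$\tfrac{d}{dt}\varphi(e^{tX}U)\big|_{t=0}=\langle\nabla\varphi(U),X\rangle .$$

Noisy Riemannian gradient ascent is the Langevin diffusion with generator $\Delta+\beta\langle\nabla f,\nabla\,\cdot\,\rangle$. It is reversible with respect to $\mu$.

### 2.3. Interlacing Patterns

Suppose that $b_1>\dots>b_n$. A *pattern* is an array $\Lambda=(\lambda^{(1)},\dots,\lambda^{(n-1)})$ with $\lambda^{(k)}\in\mathbb R^k$, completed by $\lambda^{(n)}=b$, for which all the *slacks*

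$$\lambda^{(k)}_i-\lambda^{(k-1)}_i,\qquad \lambda^{(k-1)}_i-\lambda^{(k)}_{i+1}\qquad(1\le i<k\le n)$$

are positive. Patterns form the open Gelfand–Tsetlin polytope $\mathcal P\subset\mathbb R^N$. The relative norm of a direction $v$ at $\Lambda$, and the dual norm of a differential, are

$$|v|_\Lambda=\max_{\text{slacks }\ell}\frac{|\partial_v\ell|}{\ell(\Lambda)},\qquad |dF|_*=\sup_{|v|_\Lambda\le1}|\partial_vF(\Lambda)| .$$

For consecutive rows $\lambda=\lambda^{(k)}$ and $\nu=\lambda^{(k-1)}$, define positive numbers $w_j,y_i$ by

$$w_j^2=\frac{\prod_i|\nu_j-\lambda_i|}{\prod_{l\ne j}|\nu_j-\nu_l|},\qquad y_i^2=\frac{\prod_j|\lambda_i-\nu_j|}{\prod_{l\ne i}|\lambda_i-\lambda_l|}. \tag{3}$$

Define the real $k\times k$ matrix $Q_k(\Lambda)$ by

$$(Q_k)_{ji}=\frac{w_jy_i}{\lambda_i-\nu_j}\quad(j<k),\qquad (Q_k)_{ki}=y_i . \tag{4}$$

In products, smaller matrices are padded with an identity block at the lower right.

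## 3. Stochastic Riemannian Coordinate Updates

The algorithm makes two random choices at each step: which coordinates to move, and how to move them. Unlike the method of Xu et al. (2016), it does not subsample $A$. It stores the product $AU$ and updates it.

### 3.1. Sampling over Coordinates

For a pair $e=\{i,j\}$ with $i<j$, let $H_e\cong\mathrm U(2)$ be the subgroup acting on coordinates $i$ and $j$. Replacing $U$ by $UG$ with $G\in H_e$ changes two columns and preserves feasibility. The pair is chosen uniformly.

### 3.2. Sampling over Rotations

We draw $G$ with density proportional to $e^{\beta f(UG)}$ with respect to Haar measure on $H_e$. This is the complex form of the two-column Gibbs update of Hoff (2009).

Let $c_1\ge c_2$ be the eigenvalues of $A$ compressed to $\mathrm{span}(u_i,u_j)$. Let $t$ be the squared overlap of the new $i$-th column with the lower eigenvector. Under Haar measure $t$ is uniform on $[0,1]$, and

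$$f(UG)=\text{const}-(b_i-b_j)(c_1-c_2)\,t .$$

The update therefore needs only a truncated exponential variable and uniform phases.

**Algorithm 1: Jacobi rotations at inverse temperature $\beta$**

*Input:* $A$, $B$, $\beta$, $T$, and any $U_0\in\mathrm U(n)$. Set $U=U_0$ and repeat $T$ times:

1. Choose $i<j$ uniformly.
2. Write $[u_i,u_j]^*A[u_i,u_j]=V\,\mathrm{diag}(c_1,c_2)\,V^*$ with $V$ unitary and $c_1\ge c_2$.
3. Draw $t\in[0,1]$ with density proportional to $e^{-\beta(b_i-b_j)(c_1-c_2)t}$.
4. Draw independent uniform diagonal unitary $2\times2$ matrices $D,D'$.
5. Multiply columns $i,j$ of both $U$ and $AU$ on the right by
$$VD\begin{pmatrix}\sqrt{1-t}&-\sqrt t\\ \sqrt t&\sqrt{1-t}\end{pmatrix}D'.$$

*Output:* $U_T=U$.

After $AU_0$ is formed, a step takes $O(n)$ operations in exact arithmetic. The transition operator is $P=N^{-1}\sum_e\Pi_e$, where $\Pi_e$ is the orthogonal projection in $L^2(\mu)$ onto functions invariant under right multiplication by $H_e$. In particular, $P$ is self-adjoint and positive semidefinite.

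## 4. Theoretical Analysis

### 4.1. A Uniform Spectral Gap

**Theorem 4.1.** *Let $C_n=49n^2(1+\ln n)^2$. For every Hermitian $A$, every real diagonal $B$, every $\beta\ge0$ and every smooth $\varphi:\mathrm U(n)\to\mathbb R$,*

$$\mathrm{Var}_\mu(\varphi)\le C_n\int\|\nabla\varphi\|^2\,d\mu . \tag{5}$$

*More generally, (5) holds whenever $d\mu\propto\exp\{h(\mathrm{diag}(UBU^*))\}\,dU$ with $h:\mathbb R^n\to\mathbb R$ concave.*

Equivalently, the law $\mu_t$ of noisy gradient ascent satisfies

$$\chi^2(\mu_t\|\mu)\le e^{-2t/C_n}\chi^2(\mu_0\|\mu).$$

Eigenvalues and weights may coincide. Applying (5) to functions of the first $q$ columns, with the other weights zero, covers complex Stiefel manifolds with the quotient metric.

The proof uses four lemmas, stated for distinct weights. The first is classical (Baryshnikov, 2001; Leake et al., 2021), and we prove it in the form needed here.

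**Lemma 4.2.** *Each $Q_k$ is orthogonal. Let $\Lambda$ be uniform on $\mathcal P$ and let $D_k$ be a uniform diagonal unitary $k\times k$ matrix, all independent. Then*

$$U=D_1Q_2D_2\cdots Q_nD_n \tag{6}$$

*is Haar distributed, and $\lambda^{(k)}$ is the spectrum of the leading $k\times k$ block of $UBU^*$.*

The second is the key estimate. It holds however small or unequal the slacks are.

**Lemma 4.3.** *For every $\Lambda\in\mathcal P$ and every direction $v$,*

$$\|\partial_vQ_k\|^2\le4k(1+\ln k)^2\,|v|_\Lambda^2 .$$

The third transfers this estimate to functions on the group. The random phases make the contributions of different rows orthogonal.

**Lemma 4.4.** *Let $U$ be given by (6), let $\mathbb E_D$ average over the phases with $\Lambda$ fixed, and put $F(\Lambda)=\mathbb E_D\,\varphi(U)$. Then*

$$\mathrm{Var}_D\,\varphi(U)\le n\,\mathbb E_D\|\nabla\varphi\|^2,\qquad |dF|_*^2\le3n^2(1+\ln n)^2\,\mathbb E_D\|\nabla\varphi\|^2 .$$

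The last is a functional form of the cross-ratio inequality of Lovász & Vempala (2007).

**Lemma 4.5.** *If $\pi$ has a positive log-concave density on $\mathcal P$, and $F$ is bounded and $C^1$ on $\mathcal P$, then*

$$\mathrm{Var}_\pi(F)\le16\int|dF|_*^2\,d\pi .$$

### 4.2. Global Convergence

**Theorem 4.6.** *There is an absolute constant $C$ with the following property. For all $A,B,\beta$ as above, every $U_0\in\mathrm U(n)$ and every $\varepsilon\in(0,1/2]$, the output of Algorithm 1 is within total variation distance $\varepsilon$ of $\mu$ once*

$$T\ge C\,n^{16}(n+K)^3\,\ln^2 n\,\ln(n/\varepsilon).$$

The starting point may be a saddle or the global minimizer. The large exponents come from the next two lemmas and have not been optimized.

**Lemma 4.7.** *The spectral gap $\gamma$ of $P$ satisfies $\gamma^{-1}=O(n^{12}(n+K)^2\ln^2n)$.*

**Lemma 4.8.** *Let $m=\lceil N\ln(4N/\varepsilon)\rceil$. For every $U_0$, the law of $U_m$ is the sum of a measure of mass at most $\varepsilon/2$ and a measure bounded by $W\mu$, where $\ln W=O(n^4(1+K)\ln(n/\varepsilon))$.*

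### 4.3. Accuracy of the Output

Let $X_q$ denote the first $q$ columns of $U_T$.

**Corollary 4.9.** *For $\beta>0$ we have $\mathbb E_\mu[f_{\max}-f]\le N/\beta$. Suppose further that $a_1-a_n\le1$ and $\varepsilon\in(0,1/2]$, and take $b_k=n-k$ and $\beta=n^2/\varepsilon$. Then, from every starting point and after $\mathrm{poly}(n,1/\varepsilon)$ steps,*

$$\mathbb E\sum_{q=1}^{n-1}\Big(\sum_{i\le q}a_i-\mathrm{tr}(X_q^*AX_q)\Big)\le\varepsilon .$$

Each summand is nonnegative, so all the nested trace problems are solved at once. If only a maximizer is wanted, classical eigensolvers are much faster. Theorems 4.1 and 4.6 control the entire distribution of the iterates, at any noise level.

## 5. Limits of the Results

The gap of the diffusion is bounded below independently of $K$. The same cannot hold for Algorithm 1.

**Proposition 5.1.** *Let $n=3$, $B=\mathrm{diag}(1,0,0)$ and $\beta A=\mathrm{diag}(0,0,-K)$ with $K\ge1$. Then $\gamma\le18(1+\ln K)/K$.*

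The proof of Theorem 4.1 uses complex scalars in an essential way. On the real orthogonal group the phases become signs and the pattern is no longer log-concave. Already for $n=2$, it has the arcsine law under Haar measure. We do not obtain the real analogue, which would have to be stated modulo column signs.

## 6. Related Work

The closest work is that of Leake et al. (2021), who gave a polynomial-time sampler for (2). Working in an eigenbasis of $A$, they sample a pattern from a log-linear density on $\mathcal P$ and reconstruct a matrix with random phases. We use the same decomposition, and we do not claim a faster sampler. Their chain moves on the polytope. Our results concern local motion on the unitary group, which needs no knowledge of the eigenbasis. Lemmas 4.3 and 4.4 supply the link between the two geometries. Lemma 4.3 is in the spirit of Gu & Eisenstat (1995), who used product formulas like (3) to compute eigenvectors stably.

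For Langevin dynamics on manifolds, Li & Erdogdu (2023) and Capel et al. (2026) prove log-Sobolev inequalities at low temperature by analyzing escape from saddles. The latter work includes complex Grassmann and Stiefel manifolds. These bounds depend on the curvature at critical points, which for (1) degenerates with the eigen-gaps. Gheissari et al. (2026) study spiked matrices on the sphere, and Ge et al. (2021) give a direct sampler for one real column. We know of no earlier polynomial bound in (5) that holds for all spectra, weights and temperatures.

Hoff (2009) introduced the column Gibbs samplers for real matrices. Chaudhuri et al. (2013) applied them to private PCA and asked for convergence guarantees. Theorem 4.6 gives one for the complex two-column version. At $\beta=0$, Algorithm 1 is a unitary Kac walk, and the Jacobian truncation in Lemma 4.8 follows the strategy of Jiang (2017) for the orthogonal Kac walk.

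Stochastic eigensolvers such as those of Xu et al. (2016), Allen-Zhu & Li (2017) and Gu et al. (2026) take their noise from sampled data. Their bounds measure estimation error, and our results neither imply nor improve those rates.

## 7. Conclusion

For unitary iterates, the Gibbs distribution of the eigen-decomposition objective has relaxation time $O(n^2\ln^2n)$ at every spectrum, weighting and temperature. As a consequence, random two-column updates converge from every starting point, without an eigen-gap, in time polynomial in $n$, $K$ and $\ln(1/\varepsilon)$. We leave open whether $C_n$ can be replaced by an absolute constant for (2), and whether a polynomial bound holds for real orthogonal iterates modulo signs with arbitrary weights.

## Supplementary Material

### A. The Uniform Spectral Gap

**Proof of Lemma 4.2.** Let $U$ be Haar distributed and put $M=UBU^*$. Write $\lambda=b$, and let $\nu$ be the spectrum of the leading $(n-1)\times(n-1)$ block $M'$ of $M$. Cramer's rule gives

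$$\frac{\prod_j(x-\nu_j)}{\prod_i(x-\lambda_i)}=\sum_i\frac{|U_{ni}|^2}{x-\lambda_i}. \tag{7}$$

Almost surely every $U_{ni}$ is nonzero. Then $\nu$ strictly interlaces $\lambda$, and taking residues shows $|U_{ni}|=y_i$. Conversely, every strictly interlacing $\nu$ gives positive residues that sum to one.

Choose $U'\in\mathrm U(n-1)$ with $M'=U'\mathrm{diag}(\nu)U'^*$. Then

$$U'^*MU'=\begin{pmatrix}\mathrm{diag}(\nu)&z\\ z^*&c\end{pmatrix},\qquad \frac{\prod_i(x-\lambda_i)}{\prod_j(x-\nu_j)}=x-c-\sum_j\frac{|z_j|^2}{x-\nu_j}.$$

Residues give $|z_j|=w_j$, so a unique choice of column phases in $U'$ makes $z=w$. The eigenvector of this matrix for $\lambda_i$ is proportional to $((w_j/(\lambda_i-\nu_j))_j,1)$. After normalization its last entry has modulus $|U_{ni}|=y_i$. Thus $Q_n$ is orthogonal, and $U=U'Q_nD_n$ with $D_n$ diagonal unitary.

The last row of $U$ is uniform on the complex sphere. Hence $D_n$ is uniform and independent of $(y_i^2)$, which is uniform on the simplex. Left multiplication of $U$ by $g\in\mathrm U(n-1)$ fixes the last row and replaces $U'$ by $gU'$. So $U'$ is Haar distributed and independent of that row.

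By (7), the coefficients of $\prod_j(x-\nu_j)$ are an injective affine function of $(y_i^2)$. The map from roots to coefficients has absolute Jacobian $\mathcal V(\nu)=\prod_{j<l}(\nu_j-\nu_l)$. Integrating this Vandermonde determinant over the interlacing box gives $\mathcal V(\lambda)/(n-1)!$. Therefore $\nu$ has density $(n-1)!\,\mathcal V(\nu)/\mathcal V(\lambda)$.

Now repeat the argument for $U'$ and $\mathrm{diag}(\nu)$. This gives (6) with independent uniform phases. The conditional densities of the rows telescope to a constant. ∎

**Proof of Lemma 4.3.** Put $\delta=|v|_\Lambda$, $\lambda=\lambda^{(k)}$ and $\nu=\lambda^{(k-1)}$. The distance between any two of these $2k-1$ numbers is a sum of slacks. Therefore

$$\big|\partial_v\ln|x-x'|\big|\le\delta \tag{8}$$

for any two distinct such numbers $x,x'$.

Add the point $\nu_k=\infty$, so that the $\lambda$'s and $\nu$'s alternate around the circle $\mathbb R\cup\{\infty\}$. Fix $i,j\le k$. For $j<k$ define $\rho(x)=|x-\lambda_i|/|x-\nu_j|$, with $\rho(\infty)=1$. For $j=k$ define $\rho(x)=|x-\lambda_i|$. In both cases, (3) and (4) give

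$$p_{ji}:=(Q_k)_{ji}^2=\frac{\prod_{l\ne j}\rho(\nu_l)}{\prod_{l\ne i}\rho(\lambda_l)} .$$

The function $\rho$ is the modulus of a Möbius map. It increases strictly from $0$ to $\infty$ along each of the two arcs from $\lambda_i$ to $\nu_j$. The marked points inside either arc split into consecutive pairs $(x,x')$, with $x$ one of the $\nu$'s and $x'$ one of the $\lambda$'s. Consequently $p_{ji}$ is a product of $k-1$ factors

$$r=\rho(x)/\rho(x')\in(0,1).$$

The points $\lambda_i,x,x',\nu_j$ are in cyclic order, so Ptolemy's identity yields

$$\frac r{1-r}=\frac{|x-\lambda_i|\,|x'-\nu_j|}{|x-x'|\,|\lambda_i-\nu_j|},$$

where factors containing $\infty$ are omitted. By (8),

$$|\partial_v\ln r|=(1-r)\Big|\partial_v\ln\frac r{1-r}\Big|\le4\delta(1-r)\le4\delta\ln\frac1r .$$

Summing over the factors gives $|\partial_v\ln p_{ji}|\le4\delta\ln(1/p_{ji})$. Thus

$$\big(\partial_v(Q_k)_{ji}\big)^2=\tfrac14\,p_{ji}\,(\partial_v\ln p_{ji})^2\le4\delta^2p_{ji}\ln^2(1/p_{ji}).$$

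For fixed $i$, the numbers $p_{ji}$ sum to one. The function $(1+\ln x)^2$ is concave on $[1,\infty)$, so Jensen's inequality gives

$$\sum_jp_{ji}\ln^2(1/p_{ji})\le\sum_jp_{ji}\big(1+\ln(1/p_{ji})\big)^2\le(1+\ln k)^2.$$

Summing over $i$ finishes the proof. ∎

**Proof of Lemma 4.4.** Write $D_k=\mathrm{diag}(e^{\mathrm i\theta_{kj}})_{j\le k}$ and $V_k=D_1Q_2D_2\cdots Q_kD_k$. Let $E_{ij}$ denote the matrix units. Then

$$(\partial_{\theta_{kj}}U)U^*=V_k(\mathrm iE_{jj})V_k^* .$$

For fixed $k$ these matrices are orthonormal, so $\sum_j(\partial_{\theta_{kj}}\varphi)^2\le\|\nabla\varphi\|^2$. A product of circles of length $2\pi$ has Poincaré constant one. Summing over $k$ gives the first inequality.

For the second, let $\Omega_k=(\partial_vQ_k)Q_k^\top$. Differentiating (6) gives

$$(\partial_vU)U^*=\sum_{k=2}^nZ_k,\qquad Z_k=V_{k-1}\Omega_kV_{k-1}^* .$$

The matrix $\Omega_k$ is real and skew-symmetric, so its diagonal vanishes. It is supported on the leading $k\times k$ block, where every off-diagonal position has an index at most $k-1$. Hence the average of $D_{k-1}\Omega_kD_{k-1}^*$ over $D_{k-1}$ is zero.

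It follows that $Z_k$ depends only on $D_1,\dots,D_{k-1}$ and has mean zero given $D_1,\dots,D_{k-2}$. The $Z_k$ are therefore orthogonal in $L^2$. By Lemma 4.3,

$$\mathbb E_D\Big\|\sum_kZ_k\Big\|^2=\sum_{k=2}^n\|\partial_vQ_k\|^2\le3n^2(1+\ln n)^2|v|_\Lambda^2 .$$

Apply Cauchy–Schwarz to $\partial_vF=\mathbb E_D\langle\nabla\varphi,\sum_kZ_k\rangle$. ∎

**Proof of Lemma 4.5.** Let $\mathcal K$ be a convex body, and let $p,x,y,p'$ lie in this order on a chord of $\mathcal K$ with endpoints $p,p'$. Set

$$d_{\mathcal K}(x,y)=\frac{|x-y|\,|p-p'|}{|p-x|\,|y-p'|}.$$

We use Theorem 2.5 of Lovász & Vempala (2007). If $\pi$ has a log-concave density with support $\mathcal K$, and $S_1,S_2,S_3$ is a measurable partition of $\mathcal K$, then

$$\pi(S_3)\ge d_{\mathcal K}(S_1,S_2)\,\pi(S_1)\,\pi(S_2), \tag{9}$$

where the distance between sets is the infimum over pairs of points.

It suffices to treat $\pi$ conditioned on a compact convex body $\mathcal K\subset\mathcal P$, and then let $\mathcal K$ increase to $\mathcal P$. Every slack $\ell$ is affine and is nonnegative at $p$ and $p'$. Therefore

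$$\frac{|\ell(y)-\ell(x)|}{\ell(x)}\le\max\Big\{\frac{|x-y|}{|p-x|},\frac{|x-y|}{|y-p'|}\Big\}\le d_{\mathcal K}(x,y).$$

This says that $|y-x|_x\le d_{\mathcal K}(x,y)$.

Let $c$ be a median of $F$. Put $G=(F-c)_+^2$ and

$$G_s(x)=\max\{G(y):y\in\mathcal K,\ |y-x|_x\le s\}.$$

Applying (9) to $S_1=\{G_s\le t\}$ and $S_2=\{G>t\}$ gives

$$\pi(G\le t<G_s)\ge s\,\pi(G_s\le t)\,\pi(G>t).$$

Integrate over $t\ge0$, divide by $s$, and let $s\downarrow0$. Since $G$ is $C^1$ near the compact set $\mathcal K$, we obtain

$$\int|dG|_*\,d\pi\ge\int_0^\infty\pi(G\le t)\,\pi(G>t)\,dt\ge\frac12\int G\,d\pi .$$

Now $|dG|_*=2(F-c)_+|dF|_*$, so Cauchy–Schwarz gives

$$\int(F-c)_+^2\,d\pi\le16\int_{\{F>c\}}|dF|_*^2\,d\pi.$$

Add the corresponding inequality for $-F$, and use $\mathrm{Var}_\pi F\le\int(F-c)^2d\pi$. ∎

**Proof of Theorem 4.1.** Permuting columns is an isometry, so we may assume the weights are sorted. First suppose they are distinct, and let $h$ be concave. By Lemma 4.2,

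$$(UBU^*)_{kk}=\sum_i\lambda^{(k)}_i-\sum_i\lambda^{(k-1)}_i$$

is an affine function of $\Lambda$. Under $\mu$, the pattern therefore has a positive log-concave density $\pi$. The phases remain uniform and independent of the pattern and of each other. Lemmas 4.4 and 4.5 give

$$\mathrm{Var}_\mu\varphi=\mathbb E_\pi\mathrm{Var}_D\varphi+\mathrm{Var}_\pi F\le\big(n+48n^2(1+\ln n)^2\big)\int\|\nabla\varphi\|^2d\mu .$$

This proves (5) for distinct weights. For repeated weights, approximate by distinct ones. The densities converge uniformly because $h$ is continuous, and the constant does not change.

Finally, write $A=V\mathrm{diag}(a)V^*$. The isometry $U\mapsto V^*U$ reduces (2) to the case $h(y)=\beta\sum_ka_ky_k$. ∎

### B. Global Convergence

**Proof of Lemma 4.7.** Write $\|\cdot\|_\mu$ for the $L^2(\mu)$ norm. By density we may take $\varphi$ smooth. Put

$$\psi_e=\varphi-\Pi_e\varphi,\qquad \mathcal E=\langle\varphi,(I-P)\varphi\rangle_\mu=\frac1N\sum_e\|\psi_e\|_\mu^2,\qquad S=\sum_e\|\psi_e\|_\mu .$$

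Then $S\le N\sqrt{\mathcal E}$. Let $\delta=1/(20n(n+K))$.

*Step 1: a small rotation is a product of $N$ coordinate rotations.* Split the skew-Hermitian matrices orthogonally as $X=\sum_eX_e$, with $X_e$ in the Lie algebra of $H_e$. To do so, assign each diagonal position to one pair containing it. Let $\Gamma(X)=\prod_e\exp(X_e)$ in a fixed order, and let $\sigma=\sum_e\|X_e\|\le n\|X\|$.

For $\sigma\le1/4$, power series give $\|\Gamma-I-X\|\le\sigma^2$ and $\|\log\Gamma-(\Gamma-I)\|\le4\sigma^2$. Hence

$$\|\log\Gamma(X)-X\|\le5n^2\|X\|^2 .$$

If $\|Y\|\le\delta$, the map $X\mapsto Y+X-\log\Gamma(X)$ therefore sends the ball of radius $2\delta$ into itself. Brouwer's theorem gives $e^Y=\Gamma(X)$ with $\sigma\le2n\delta$.

*Step 2: a small rotation changes $\varphi$ by at most $3S$.* Off-diagonal entries of $U^*AU$ have modulus at most $(a_1-a_n)/2$. Differentiating (1) thus shows

$$\beta\,|f(U\exp X_e)-f(U)|\le K\|X_e\|.$$

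So right multiplication by any partial product $g_l$ of $\Gamma(X)$ changes $\beta f$ by at most $K\sigma\le1/10$. The corresponding translation operator has norm at most $3/2$ on $L^2(\mu)$. If $g_l=g_{l-1}\exp X_e$, the invariance of $\Pi_e\varphi$ gives

$$\varphi(Ug_l)-\varphi(Ug_{l-1})=\psi_e(Ug_l)-\psi_e(Ug_{l-1}).$$

Summing over $l$ yields

$$\|\varphi(\cdot\,e^Y)-\varphi\|_\mu\le3S\qquad\text{whenever }\|Y\|\le\delta. \tag{10}$$

*Step 3: smoothing.* Let $r(g)$ be the geodesic distance from $I$ to $g$, and let $\kappa$ be the probability density proportional to $(1-r/\delta)_+$. The group has dimension $n^2$ and nonnegative curvature. By the Bishop–Gromov inequality, for $t\in[0,1]$ the ball of radius $t\delta$ holds at least a fraction $t^{n^2}$ of the ball of radius $\delta$. The mean of $1-r/\delta$ over the latter ball is thus at least $1/(n^2+1)$. This gives

$$\int\|\nabla\kappa\|\,dg\le(n^2+1)/\delta.$$

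Set $\tilde\varphi(U)=\int\varphi(Ug)\kappa(g)\,dg=\int\varphi(V)\kappa(U^*V)\,dV$. Differentiating the kernel and subtracting a constant gives

$$\|\nabla\tilde\varphi(U)\|\le\int|\varphi(Ug)-\varphi(U)|\,\|\nabla\kappa(g)\|\,dg .$$

By (10) and Minkowski's inequality, $\|\varphi-\tilde\varphi\|_\mu\le3S$ and $\|\nabla\tilde\varphi\|_\mu\le3S(n^2+1)/\delta$. Theorem 4.1 applied to $\tilde\varphi$ now yields

$$\sqrt{\mathrm{Var}_\mu\varphi}\le3N\Big(1+\frac{\sqrt{C_n}\,(n^2+1)}{\delta}\Big)\sqrt{\mathcal E}.$$

Squaring proves the lemma. ∎

**Proof of Lemma 4.8.** The probability that some pair is missed in $m$ steps is at most $Ne^{-m/N}\le\varepsilon/4$. Condition on a sequence of pairs in which all of them occur.

*Step 1: angles.* Represent a rotation in $H_{\{i,j\}}$ as

$$e^{\theta_1\mathrm iE_{ii}}\,e^{\theta_2\mathrm iE_{jj}}\,e^{\theta_3(E_{ij}-E_{ji})}\,e^{\theta_4\mathrm iE_{ii}}\,e^{\theta_5\mathrm i(E_{ij}+E_{ji})}.$$

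The first four factors are the Euler decomposition. The product is Haar distributed when the angles have density $\frac\pi2|\sin2\theta_3|$ with respect to the uniform law on the torus. The update density with respect to Haar measure is at most $e^K$. We may therefore write $U_m=U_0G(\theta)$, where $\theta$ consists of $5m$ angles with joint density at most $(2e^K)^m$.

The generators $\mathrm iE_{kk}$, $E_{ij}-E_{ji}$ and $\mathrm i(E_{ij}+E_{ji})$ form an orthogonal basis of the Lie algebra. Each has norm at least one, and each occurs in $G$. Designate one angle for each basis element. Let $J(\theta)$ be the determinant, in this basis, of the $n^2$ matrices $(\partial_sG)G^*$ as $s$ ranges over the designated angles.

Then $|J(0)|=1$. Each of these matrices is a generator conjugated by a partial product. So $J$ is a trigonometric polynomial of degree at most $2n^2$ in each angle.

*Step 2: the Jacobian is rarely small.* Let $J_l=J(\theta_1,\dots,\theta_l,0,\dots,0)$. Factoring $J_l$ as a Laurent polynomial in $e^{\mathrm i\theta_l}$ gives, almost surely,

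$$\frac{|J_{l-1}|}{|J_l|}=\prod_z\frac{|1-z|}{|e^{\mathrm i\theta_l}-z|}.$$

There are at most $4n^2$ roots $z$, and they depend only on the earlier angles. Each factor is at most $1+2/|e^{\mathrm i\theta_l}-z|$. For uniform $\theta_l$, its square root therefore has expectation at most an absolute constant $C_0\ge1$.

Hölder's inequality and iteration over $l$ give $\mathbb E_{\rm unif}|J|^{-1/(8n^2)}\le C_0^{5m}$. Under the law of the algorithm, Markov's inequality then yields

$$\Pr(|J|<\eta)\le(2e^KC_0^5)^m\,\eta^{1/(8n^2)} .$$

Choose $\eta$ to make the right side equal to $\varepsilon/4$. Then $\ln(1/\eta)=O(n^4(1+K)\ln(n/\varepsilon))$.

*Step 3: the density is bounded where the Jacobian is not small.* Fix the undesignated angles. In the cosines and sines of the designated ones, the equation $G=V$ together with the circle constraints is a polynomial system of degree at most $n^2$ in $2n^2$ variables. At a solution with $J\ne0$ its differential is injective, so that solution is isolated even over $\mathbb C$. Bézout's inequality bounds the number of such solutions by $n^{4n^2}$.

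The Riemannian volume of $\mathrm U(n)$ is $(2\pi)^{n(n+1)/2}/\prod_{k<n}k!$, which is at most $(2\pi)^{n^2}$. By the area formula, the image of the uniform law on the angles, restricted to $\{|J|\ge\eta\}$, has Haar density at most $n^{4n^2}/\eta$.

Multiplication by $U_0$ preserves Haar measure, and $dU\le e^{nK}d\mu$. After averaging over the sequence of pairs, the lemma holds with

$$W=(2e^K)^m\,n^{4n^2}\,\eta^{-1}e^{nK}. \qquad ∎$$

**Proof of Theorem 4.6.** Let $g\mu$ be the bounded part in Lemma 4.8. Then $\int g^2d\mu\le W$. Since $P$ is self-adjoint and positive semidefinite,

$$\Big\|P^sg-\int g\,d\mu\Big\|_{L^1(\mu)}\le e^{-\gamma s}\sqrt W .$$

The total variation distance at time $m+s$ is therefore at most $\varepsilon/2+\frac12e^{-\gamma s}\sqrt W$. Take $s\ge\gamma^{-1}\ln(\sqrt W/\varepsilon)$ and insert the bounds of Lemmas 4.7 and 4.8. ∎

### C. Accuracy and Limits

**Proof of Corollary 4.9.** We use a dilation argument, as in Kalai & Vempala (2006). For distinct weights, $f$ is affine in the pattern formed in an eigenbasis of $A$. Let $\Lambda_*$ maximize it over the closure of $\mathcal P$, and put

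$$Z(\beta)=\int_{\mathcal P}e^{\beta(f-f_{\max})}\,d\Lambda.$$

Then $\beta^NZ(\beta)$ is the integral of a fixed positive function over $\beta(\mathcal P-\Lambda_*)$. This set increases with $\beta$ by convexity. Hence

$$\mathbb E_\mu[f_{\max}-f]=-Z'(\beta)/Z(\beta)\le N/\beta .$$

Repeated weights follow by continuity.

For $b_k=n-k$, the sum in the corollary equals $f_{\max}-f(U_T)$ and lies in $[0,n^2]$. We also have $N/\beta\le\varepsilon/2$ and $K\le n^3/\varepsilon$. Apply Theorem 4.6 with accuracy $\varepsilon/(2n^2)$. ∎

**Proof of Proposition 5.1.** Here $d\mu\propto e^{-K|U_{31}|^2}dU$. Take $\varphi=|U_{11}|^2$, which is unchanged by updates of the pair $\{2,3\}$.

For the pair $\{1,2\}$, the compression of $\beta A$ to $u_3^\perp$ has eigenvalues $0$ and $-Ks$, where $s=1-|U_{33}|^2$. Let $x$ be its top unit eigenvector. The variable $t$ of Section 3.2 has conditional mean at most $\min\{1,1/(Ks)\}$, and

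$$\big|\varphi-|x_1|^2\big|\le\|u_1u_1^*-xx^*\|_{\rm op}=\sqrt t .$$

The measure $\mu$ is invariant under right multiplication by $H_{\{2,3\}}$. Hence $|U_{33}|^2=(1-|U_{31}|^2)(1-\xi)$ with $\xi$ uniform on $[0,1]$, and so $s\ge\xi$. It follows that

$$\|\varphi-\Pi_{\{1,2\}}\varphi\|_\mu^2\le\mathbb E\min\Big\{1,\frac1{K\xi}\Big\}=\frac{1+\ln K}K .$$

The pair $\{1,3\}$ is symmetric, so $\langle\varphi,(I-P)\varphi\rangle_\mu\le\frac23(1+\ln K)/K$.

Invariance under left multiplication by $H_{\{1,2\}}$ gives $\varphi=(1-|U_{31}|^2)\xi'$, with $\xi'$ uniform on $[0,1]$ and independent of $|U_{31}|$. The density of $\mu$ decreases in $|U_{31}|$, so $\mathbb E_\mu|U_{31}|^2\le1/3$. Thus $\mathrm{Var}_\mu\varphi\ge\frac1{12}\big(\frac23\big)^2=\frac1{27}$. The Rayleigh quotient of $\varphi$ gives the claimed bound. ∎
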